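# Contractive Compression in the Spectral Norm at a Quarter Bit per Entry via Error Feedback on Orthogonalized Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed versions of Muon are analysed under the assumption that the compressor contracts in the spectral norm, and often in the nuclear norm as well. However, the usual low-bit compressors do not satisfy this assumption, and its cost in bits has been unknown. We show that for $n\times n$ matrices there is a sharp threshold at one quarter of a bit per entry. Below it, every compressor has a contraction parameter exponential in $n^2$. Above it, one polynomial-time compressor contracts in all unitarily invariant norms with a dimension-free parameter. For rectangular matrices, two thirds of a bit suffice. We also determine the exact asymptotic trade-off between bits and spectral error for orthogonal matrices, and attain it in polynomial time. The construction orthogonalizes the input, encodes the unit-length result by error feedback, and sends the scale separately.

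## 1 Introduction

In distributed training, clients and a server exchange matrices through a compressor $C$. Convergence proofs usually require it to be contractive:
$$\mathbb E\,\mathcal N\big(C(X)-X\big)\le\Big(1-\frac1\beta\Big)\mathcal N(X)\qquad\text{for all }X\in\mathbb R^{m\times n}.\tag{1}$$
Here $\mathcal N$ is the norm in which the optimizer is analysed, and the number of rounds grows with $\beta$.

In the Frobenius norm this requirement is mild. Keeping the largest 1% of the entries satisfies it with a constant $\beta$, and $\beta$ grows gradually as the budget shrinks.

Muon [2] works in another geometry. Its step is a Linear Minimization Oracle (LMO) over the spectral ball, so its distributed versions assume (1) in the spectral and nuclear norms [1, 3]. A compressor must then make progress in all singular directions at once. We ask how many bits this takes, and in particular whether one bit per entry is enough.

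## 2 Related Works

### 2.1 Compression for Spectral Methods

Error feedback [5] and EF21 [6] make biased compressors usable. Gruntkowska et al. [3] extended EF21 to Muon and introduced non-Euclidean contractive compressors. Their examples include random dropout, which sends a full matrix whenever it sends anything, and truncated SVD, which does not contract orthogonal inputs in the spectral norm.

Smirnova and Kravatskiy [4] run this framework with one bit per entry in both directions, using the scaled sign. That operator is not spectrally contractive, so their stepsize shrinks by the square root of the layer rank. They observe that the two alternatives above are not one-bit. This leaves open whether a one-bit replacement exists.

Bystrov et al. [1] combine Muon with compression and local steps, taking a contractive compressor as given. Their method rests on the unit length of the LMO. It keeps the error-feedback state bounded for arbitrary data, and it forces the information about scale into a second message. We build the compressor itself, which also sends the scale in a second message.

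### 2.2 Covering Matrix Balls

The general covering bound for symmetric convex bodies [7] gives contraction by a factor $\theta<1$ with $\log_2(1+1/\theta)+o(1)$ bits per entry. This is more than one bit and comes with no efficient encoder. Szarek [8] found the covering numbers of the orthogonal group up to a constant factor per dimension, which leaves the bit rate undetermined.

Our lower bound has two classical antecedents. Widom [9] computed the asymptotic probability that a random unitary matrix has its spectrum in an arc. Horn and Steinberg [10] related the polar factor to the numerical range. A similar polar argument appears in adaptive control [11].

Strict contraction is also a form of the illumination problem. Every convex body in $\mathbb R^d$ is illuminated by $2^{d+o(d)}$ directions [12], and balls of 1-symmetric norms by at most $2^d$ [13, 14]. The directions in [14] combine one large coordinate with small signs. Algorithm 2 is a matrix relative of that device.

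### 2.3 Coding by Noise Selection

Choosing the best of several Gaussian vectors is the basis of efficient sparse regression codes [15, 16]. Compression by simulating a reversed diffusion was proposed in [17] and combined with noise selection in [18]. Our diffusion runs on the orthogonal group. Its large-$n$ limit is free unitary Brownian motion [19], and our bit count is an instance of Voiculescu's identity between free entropy and Fisher information [20].

## 3 Contribution

- We prove that a $b$-bit compressor satisfying (1) in the spectral norm has $\beta\ge 2^{\,n(n-1)/4+1-b}$, where $n$ is the smaller dimension.
- We propose `OrthoEF`, a polynomial-time coder for orthogonal matrices. At $R>1/4$ bits per entry its spectral error approaches $2\sqrt{16^{-R}(1-16^{-R})}$, and no coder does better.
- We extend it to `SpecEF`, which contracts arbitrary matrices in all unitarily invariant norms with dimension-free $\beta$. It works at any rate above $1/4$ for square matrices, and at rate $2/3$ for every shape.
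- We deduce that the largest illumination number of a unitarily invariant ball in $\mathbb R^{n\times n}$ is $2^{(1/4+o(1))n^2}$.

## 4 Main Results

### 4.1 Preliminaries

**Matrix norms.** Matrices are real and $m\times n$ with $m\ge n$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The Ky Fan norm $\|X\|_{(j)}$ is the sum of the $j$ largest singular values. We put $\operatorname{sym}A=(A+A^\top)/2$. All $o(1)$ terms refer to $n\to\infty$.

**LMO.** For an SVD $X=\sum_{i\le n}\sigma_iu_iv_i^\top$, the polar factor is $U=\sum_{i\le n}u_iv_i^\top=-\operatorname{lmo}(X)$. It has orthonormal columns.

**Compression.** As with the scaled sign, one scalar travels beside the bits.

**Definition 1.** A *$b$-bit compressor* is a map $C(X)=\|X\|\operatorname{Dec}(\operatorname{Enc}(X,\omega),\omega)$. The encoder takes at most $2^b$ values, and $\omega$ is a shared random seed independent of $X$. The compressor is *$\beta$-contractive* in $\mathcal N$ if (1) holds.

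**Rate and distortion.** For $R\ge1/4$, define $\alpha_R\in(0,\pi/2]$ by $\sin(\alpha_R/2)=4^{-R}$, and put
$$D(R)=\sin\alpha_R=2\sqrt{16^{-R}(1-16^{-R})}.$$

**Gaussian coder.** Fix a power of two $L\ge 2$, and let $a_L$ be the expected maximum of $L$ standard normal variables. Given a vector $v$, put $N=\max\{1,\lceil |v|^2/a_L^2\rceil\}$ and $u=v/|v|$, with any unit $u$ if $v=0$. The seed supplies $N$ fresh lists of $L$ standard Gaussian vectors. In each list, the sender names the vector having the largest inner product with $u$. The output $\operatorname{GC}(v)$ is the sum of the named vectors divided by $\sqrt N$. In Algorithm 1, GC acts on the entries above the diagonal and returns a skew-symmetric matrix.

**Low-rank coder.** The operator $\operatorname{LR}_\eta(Y)$ sends the rounded SVD factors of $Y$ at precision $\eta$. Lemma 2 specifies the rounding.

**Cayley transform.** For skew-symmetric $Z$, the matrix $\operatorname{Cay}(Z)=(I-Z/2)^{-1}(I+Z/2)$ is orthogonal.

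### 4.2 Motivation

**The obstacle.** Suppose a message $C$ reduces the spectral norm of an orthogonal $U$. Then the polar factor of $U^\top C$ has all its eigenvalues in the right half-plane. Eigenvalues of a random orthogonal matrix repel one another, so one message serves very few inputs.

**Theorem 1.** Let $C$ be a $b$-bit compressor on $\mathbb R^{m\times n}$, and let $U$ be uniformly distributed among matrices with orthonormal columns. For every $\alpha\in(0,\pi/2]$,
$$\mathbb P\big(\|C(U)-U\|<\sin\alpha\big)\le 2^{b-1}\big(\sin(\alpha/2)\big)^{n(n-1)/2}.$$
In particular:

1. If $C$ is $\beta$-contractive in the spectral norm, then $\beta\ge2^{\,n(n-1)/4+1-b}$.
2. If $b\le Rn^2$ for a fixed $R>1/4$, then $\mathbb E\|C(U)-U\|\ge D(R)-o(1)$.

For example, a $768\times768$ layer sent at $0.2$ bits per entry has $\beta>2^{29000}$.

**Two messages.** Like [1], we treat the LMO output and the scale separately. The polar factor consumes almost all the bits. The scale message contains only a few leading singular triples and one further singular value.

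**Error feedback.** The receiver keeps an orthogonal estimate $Q$ of $U$. The sender repeatedly encodes a function of the error $E=U^\top Q$. This error always has unit length, so all normalized traces of its powers lie in $[-1,1]$. That bound is what closes the stability proof.

**Choice of feedback.** Coding noise spreads the eigenvalues of $E$ around the circle. We choose the feedback to run this spreading backwards, ending near the equilibrium measure of an arc. The number of bits is then proportional to the logarithmic energy of that measure, which matches Theorem 1.

### 4.3 Algorithm for Orthogonal Matrices

> **Algorithm 1: `OrthoEF`**
>
> **Input:** orthogonal $U\in\mathbb R^{n\times n}$
>
> **Hyperparameters:** horizon $T$, gains $c_a(t)$, list size $L$, angle $\alpha'$, precision $\eta$
>
> 1. Set $h=(T+1)/n$. Both sides draw a Haar orthogonal $Q_0$ from the seed.
> 2. For $k=0,\dots,n-1$:
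>    - The sender computes $E_k=U^\top Q_k$ and $B_k=\sum_{a=1}^{\lceil\ln n\rceil}c_a(kh)\,(E_k^{-a}-E_k^{a})$.
>    - The sender transmits $\Xi_k=\sqrt{h/n}\,\operatorname{GC}\big(\sqrt{nh}\,B_k\big)$.
>    - Both sides set $Q_{k+1}=Q_k\operatorname{Cay}(\Xi_k)$.
> 3. Let $\Pi$ be the spectral projector of $E_n=U^\top Q_n$ for the eigenvalues $e^{i\varphi}$ with $\alpha'\le|\varphi|\le\pi$.
> 4. The sender transmits $\hat Y=\operatorname{LR}_\eta\big((U-Q_n)\Pi\big)$.
> 5. Return $\hat U=\cos\alpha'\,(Q_n+\hat Y)$.

The loop moves almost all eigenvalues of the error into an arc around $1$. Lines 3 and 4 repair the remaining ones. The gains are given explicitly in Lemma 4 and depend on neither $U$ nor $n$.

**Theorem 2.** Fix $R>1/4$ and $D>D(R)$. There are hyperparameters for which, with probability $1-o(1)$ uniformly in $U$, Algorithm 1 sends at most $Rn^2$ bits and
$$\|\hat U-U\|\le D.$$
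It uses $O(n^4\log n)$ arithmetic operations and Gaussian samples, and $O(1)$ matrix decompositions.

**Corollary 1.** Fix $R>1/4$. Let $\beta_n(R)$ be the infimum of the spectral contraction parameters of $Rn^2$-bit compressors on $\mathbb R^{n\times n}$. Then
$$\frac1{1-D(R)}-o(1)\le\beta_n(R)\le\frac2{1-D(R)}+o(1).$$

**Discussion.** Theorems 1 and 2 identify $D(R)$ as the optimal asymptotic spectral error for square Muon updates. At one bit per entry it equals $\sqrt{15}/8\approx0.484$. Arbitrary large square matrices can therefore be compressed to one bit per entry with $\beta<4$. All proofs are in the appendix.

### 4.4 Algorithm for General Matrices

Subtracting a multiple of the polar factor may increase the nuclear norm of a low-rank input. The leading singular triples in the scale message compensate for this.

> **Algorithm 2: `SpecEF`**
>
> **Input:** $X=\sum_{i\le n}\sigma_iu_iv_i^\top$, normalized so that $\|X\|=1$
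>
> **Hyperparameters:** rank fraction $\gamma$, a coder for polar factors with spectral error $1-\delta$
>
> 1. Set $k=\lceil\gamma n\rceil$, $\theta=k/(2n)$ and $\eta=\gamma\delta/12$.
> 2. *Direction message:* encode $U=-\operatorname{lmo}(X)$ as $\hat U$.
> 3. *Scale message:* send $\hat X_k=\operatorname{LR}_\eta(X_k)$, where $X_k=\sum_{i\le k}\sigma_iu_iv_i^\top$. Also send $\hat\sigma$, the multiple of $\eta/n$ nearest to $\sigma_{k+1}$.
> 4. Set $C=\hat X_k+\theta\hat\sigma\hat U$.
> 5. Before transmitting, check the bit budget and check that $\|X-C\|_{(j)}\le(1-\gamma\delta/4)\|X\|_{(j)}$ for all $j$. If a check fails, send a reserved word meaning $C=0$.

For square matrices, Line 2 calls Algorithm 1. Lemma 7 supplies the coder for other shapes.

**Theorem 3.** Algorithm 2 runs in polynomial time and is $\beta$-contractive in every unitarily invariant norm simultaneously, in each of the following settings.

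1. The matrices are $n\times n$ and the budget is $Rn^2$ bits, for any fixed $R>1/4$. Here $n\ge n_0$, and $\beta,n_0$ depend only on $R$.
2. The matrices are $m\times n$ and the budget is $\frac23mn$ bits. Here $m\ge n\ge n_0$, and $\beta,n_0$ are absolute constants.

In each of these norms, the error never exceeds the norm of the input.

A direction $V$ *illuminates* a boundary point $X$ of a convex body if $X+tV$ is interior for some $t>0$.

**Corollary 2.** One set of $2^{(1/4+o(1))n^2}$ directions illuminates the unit ball of every unitarily invariant norm on $\mathbb R^{n\times n}$. The spectral ball requires at least $2^{\,n(n-1)/4+1}$ directions.

**Discussion.** The last sentence of Theorem 3 gives the squared condition used in [3]:
$$\mathbb E\,\mathcal N(C(X)-X)^2\le(1-1/\beta)\,\mathcal N(X)^2.$$
Let $f$ be an average of client losses satisfying $\|\nabla f_i(X)-\nabla f_i(Y)\|_*\le L_*\|X-Y\|$, and let $\Delta=f(X^0)-\inf f$. For exact gradients and exact initialization, [3, Section 4.1] then gives
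$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(X^k)\|_*^2\le\frac{4L_*\Delta}{K}\Big(2+4\beta\sqrt{12+66\beta^2}\Big).$$
With `SpecEF` in both directions, this is $O(L_*\Delta/K)$ with an absolute constant, at $2/3$ of a bit per entry. The rank factor of the one-bit method in [4] disappears.

## 5 Limitations

First, the upper bounds are asymptotic. We do not estimate $n_0$, the constant in Theorem 3 is large, and we report no experiments. The algorithms assume real arithmetic and shared randomness.

Second, the threshold is exact only for square matrices. For other shapes it lies between $n(n-1)/4$ and $2n^2$ bits (Theorem 1 and the remark after Lemma 7).

Lastly, Theorem 1 concerns single messages. It does not restrict methods that spread a message over several rounds or avoid assumption (1).

## 6 Conclusion

Spectral contraction of square matrices costs one quarter of a bit per entry. Error feedback on the orthogonalized input reaches this threshold, and the whole optimal distortion curve for orthogonal matrices, in polynomial time. A short second message extends the contraction to every unitarily invariant norm.

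## Appendix A. Proofs

We first collect standard facts.

- **(Fan)** If $\|A\|_{(j)}\le c\|B\|_{(j)}$ for all $j$, the same holds in every unitarily invariant norm. Also $\|AXB\|_{(j)}\le\|A\|\,\|X\|_{(j)}\|B\|$ [21].
- **(Gauss)** For a standard Gaussian $m\times n$ matrix, $\|G\|\le\sqrt m+(1+o(1))\sqrt n$ with probability $1-o(1)$. If $m=n$, then likewise $\|\operatorname{sym}G\|\le(1+o(1))\sqrt{2n}$, and every fixed moment of $\|G\|/\sqrt n$ is bounded [22].
- **(Round)** Suppose a matrix with at most $m$ rows and columns has independent centered entries bounded by $w$. Its spectral norm is $O(w\sqrt m)$ with probability at least $1-2e^{-m}$ [23, Theorem 4.4.5].
- **(Cay)** For skew-symmetric $Z,Z'$,
$$\|\operatorname{Cay}Z-I-Z-Z^2/2\|\le\|Z\|^3/4,\qquad\|\operatorname{Cay}Z-\operatorname{Cay}Z'\|_F\le\|Z-Z'\|_F.$$
Both follow from $\operatorname{Cay}Z=2(I-Z/2)^{-1}-I$ and $\|(I-Z/2)^{-1}\|\le1$.

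Next, we analyse the two auxiliary coders.

**Lemma 1.** For every $\varepsilon>0$ there is $L$ such that $\operatorname{GC}(v)$ uses at most $\frac{1+\varepsilon}{2\ln2}|v|^2+O_\varepsilon(1)$ bits. Moreover, $\operatorname{GC}(v)=v+g+w$, where $g$ is standard Gaussian and $\mathbb E|w|^2=O_\varepsilon(1)$.

*Proof.* Each index is sent with a continuation bit, so the length is $N(1+\log_2L)$. The first claim follows from $a_L^2/(2\ln L)\to1$.

The selection depends only on components along $u$. Hence the projection of the output onto $u^\perp$ is standard Gaussian there. Add $\xi u$ to this projection, with an independent standard normal $\xi$, to obtain $g$. Then
$$w=\Big(N^{-1/2}\sum_{i\le N}M_i-|v|-\xi\Big)u,$$
where the $M_i$ are independent maxima of $L$ standard normals. Since $\big|a_L\sqrt N-|v|\big|\le a_L$, we get $\mathbb E|w|^2\le a_L^2+\operatorname{Var}M_1+1$. ∎

**Lemma 2.** Let $Y\in\mathbb R^{m\times n}$ have $\|Y\|\le2$ and rank at most $k$, where $1\le k\le n$. For $\eta\in(0,1)$, there is a coder $\operatorname{LR}_\eta$ using at most $c_0mk\ln(2/\eta)$ bits, with $c_0$ absolute. With probability $1-o(1)$, its output satisfies
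$$\|\hat Y-Y\|_{(j)}\le\eta\big(\|Y\|_{(j)}+1\big)\qquad\text{for all }j.$$

*Proof.* Take an SVD $Y=A\Sigma B^\top$ with $k$ columns. Round the entries of $A$ and $B$ independently and without bias to adjacent multiples of $\eta/(c\sqrt m)$. For a large absolute $c$, (Round) gives $\|\hat A-A\|,\|\hat B-B\|\le\eta/4$ with probability $1-o(1)$.

The resulting integers have mean square $O(\eta^{-2})$, because $\|A\|_F^2=\|B\|_F^2=k$. Encode an integer $z$ by a prefix code of length $O(\log(2+z^2))$. By concavity, the total length is $O(mk\ln(2/\eta))$.

Round the diagonal of $\Sigma$ to multiples of $\eta/(4k)$. Sending these values and $k$ fits within the same bound. Put $\hat Y=\hat A\hat\Sigma\hat B^\top$. Then
$$\hat Y-Y=(\hat A-A)\Sigma\hat B^\top+A\Sigma(\hat B-B)^\top+\hat A(\hat\Sigma-\Sigma)\hat B^\top.$$
Apply (Fan), using $\|\hat A\|,\|\hat B\|\le2$ and $\|\hat\Sigma-\Sigma\|_*\le\eta/4$. ∎

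### A.1 Proof of Theorem 1

Let $S_\alpha=\{z\ne0:|\arg z|<\alpha\}$. The numerical range of a square matrix $A$ is $\{v^*Av:v\in\mathbb C^n,\ |v|=1\}$.

**Lemma 3.** Fix $C\in\mathbb R^{m\times n}$ and $\alpha\in(0,\pi/2]$. For uniform $U$, the numerical range of $U^\top C$ lies in $S_\alpha$ with probability at most $\frac12(\sin(\alpha/2))^{n(n-1)/2}$.

*Proof.* On this event, $A=U^\top C$ is invertible. Write $A=OP$ with $O$ orthogonal and $P\succ0$. If $Ov=zv$ for a unit vector $v$, then $v^*Av=z\,v^*Pv$. Hence all eigenvalues of $O$ lie in $S_\alpha$.

Replace $U$ by $UV^\top$, with $V$ an independent Haar orthogonal matrix. This preserves the law of $U$ and the invertibility of $A$, and it replaces $O$ by $VO$. So it suffices to bound the probability that a Haar orthogonal matrix has its spectrum in $S_\alpha$.

An orthogonal matrix of determinant $-1$ has eigenvalue $-1$, which gives the factor $\frac12$. On $SO(n)$, put $N=\lfloor n/2\rfloor$. By Weyl's formula [24, Theorem 3.1], the cosines of the $N$ eigenangles have density proportional to
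$$\prod_{i<j}(x_i-x_j)^2\prod_i(1-x_i)^{\kappa}(1+x_i)^{-1/2}\qquad\text{on }(-1,1)^N.$$
Here $\kappa=-\frac12$ for even $n$ and $\kappa=\frac12$ for odd $n$.

Put $w=\sin^2(\alpha/2)$. The substitution $1-x_i=w(1-y_i)$ maps $(-1,1)^N$ onto $(\cos\alpha,1)^N$ and satisfies $x_i\ge y_i$. The probability of this set is therefore at most
$$w^{N(N-1)+\kappa N+N}=w^{n(n-1)/4}.\qquad∎$$

*Proof of Theorem 1.* If $\|U-C\|<\sin\alpha$, then $\|I-U^\top C\|<\sin\alpha$. The numerical range of $U^\top C$ then lies in the disc $|z-1|<\sin\alpha$, which is contained in $S_\alpha$. Condition on the seed and sum Lemma 3 over the $2^b$ possible outputs. This proves the probability bound.

Taking $\alpha=\pi/2$ gives $\mathbb E\|C(U)-U\|\ge1-2^{\,b-1-n(n-1)/4}$, which is claim 1. For $b\le Rn^2$ and any fixed $\alpha<\alpha_R$, the probability tends to zero. This gives claim 2. ∎

### A.2 Proof of Theorem 2

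We describe a spectrum by its moments. Every real sequence $x=(x_j)_{j\ge1}$ is extended by $x_0=1$ and $x_{-j}=x_j$. Given gains $c_a(t)$, define
$$f_j(t,x)=\sum_{a\ge1}c_a(t)(x_{j-a}-x_{j+a}),\qquad \Phi_j(t,x)=j\Big(f_j(t,x)-\frac12\sum_{a=1}^jx_ax_{j-a}\Big).$$
The first term of $\Phi_j$ will come from the feedback and the second from the noise.

Let $\lambda$ be the equilibrium measure of the arc $\{e^{i\varphi}:|\varphi|\le\alpha\}$. It is symmetric, so its moments $\lambda_j$ are real. The arc has logarithmic capacity $\sin(\alpha/2)$ [25, Table 5.1]. The Fourier expansion of the logarithmic energy therefore gives
$$\sum_{j\ge1}\frac{\lambda_j^2}{j}=\ln\frac1{\sin(\alpha/2)}.\tag{2}$$

We construct a reference trajectory, show that the algorithm follows it, and then count bits.

**Lemma 4.** Fix $\alpha\in(0,\pi/2)$, $r\in(0,1)$ and $\varepsilon>0$, and put $s=r^{-1/2}$. There are $T>0$, continuous functions $\nu_j$ on $[0,T+1]$, and piecewise continuous gains $c_a$ whose only possible jump is at $t=1$, such that:

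1. $\nu_j(0)=0$, $\nu_j(T+1)=r^j\lambda_j$ and $|\nu_j|\le1$ for $j\ge1$;
2. $|c_a(t)|\le s^{-a}$;
3. $\dot\nu_j=\Phi_j(t,\nu)$ for $t\ne1$;
4. $\displaystyle\int_0^{T+1}\sum_{j\ge1}c_j(t)f_j(t,\nu(t))\,dt\le\ln\frac1{\sin(\alpha/2)}+\varepsilon$.

*Proof.* Consider the triangular system
$$\dot\mu_j=-\frac j2\sum_{a=1}^j\mu_a\mu_{j-a},\qquad\mu_j(0)=r^j\lambda_j.\tag{3}$$
These are the moment equations of a unitary multiplied by a free unitary Brownian motion [19, 20]. In particular, a solution that starts from the moments of a probability measure on the circle remains such a moment sequence. The sequence $r^{-j}\mu_j$ is a solution of this kind, so $|\mu_j(t)|\le r^j$.

By induction, $\mu_j(t)$ equals $e^{-jt/2}$ times a polynomial in $t$. Dominated convergence gives
$$\zeta:=\sum_{j\ge1}s^j|\mu_j(T)|\to0\qquad\text{as }T\to\infty.$$
Fix $T$ with $\zeta\le1/4$ and $8\zeta^2\le\varepsilon$.

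*Main phase, $1\le t\le T+1$.* Put $\nu(t)=\mu(T+1-t)$ and $c_a=\nu_a$. In $f_j$, the terms $\nu_a\nu_{j-a}$ with $a>j$ cancel the terms $\nu_a\nu_{j+a}$. Hence
$$f_j(t,\nu)=\sum_{a=1}^j\nu_a\nu_{j-a}=\frac{2\dot\nu_j}{j}.$$
This proves property 3 on this phase. It also gives $\sum_jc_jf_j=\frac{d}{dt}\sum_j\nu_j^2/j$, where geometric decay justifies termwise differentiation. By (2), the phase contributes at most $\ln(1/\sin(\alpha/2))$ to the integral.

*Initial phase, $0\le t<1$.* Put $\nu_j(t)=t\mu_j(T)$ for $j\ge1$, and
$$g_j=\frac{\dot\nu_j}{j}+\frac12\sum_{a=1}^j\nu_a\nu_{j-a}.$$
Then $\sum_js^j|g_j|\le\zeta+\zeta(1+\zeta)/2\le2\zeta$. Define the gains by
$$\sum_{a\ge1}c_a(z^{-a}-z^a)=\frac{\sum_{j\ge1}g_j(z^{-j}-z^j)}{1+\sum_{j\ge1}\nu_j(z^j+z^{-j})}.$$
We take the quotient in the Banach algebra of Laurent series $\sum_a p_az^a$ with norm $\sum_as^{|a|}|p_a|$. The numerator has norm at most $4\zeta$. The denominator is within $2\zeta\le1/2$ of $1$, so its inverse has norm at most $2$.

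The quotient is real and odd under $z\mapsto1/z$. It therefore has the stated form, with $\sum_as^a|c_a|\le4\zeta\le1$. Multiplying by the denominator and comparing coefficients of $z^{-j}$ gives $f_j(t,\nu)=g_j$, which is property 3. This phase contributes at most $4\zeta\cdot2\zeta\le\varepsilon$ to the integral. ∎

Run Algorithm 1 with these gains and put $x_j^k=\frac1n\operatorname{tr}E_k^j\in[-1,1]$. The matrix $E_0$ is Haar and $E_{k+1}=E_k\operatorname{Cay}(\Xi_k)$, so the law of the process does not depend on $U$. Write $\mathbb E_k$ for expectation given the past. Implicit constants below may depend on $j$ and the hyperparameters. Note that $h=\Theta(1/n)$.

**Lemma 5.** For fixed $j$, uniformly in $k$ and in the past,
$$\mathbb E_k[x_j^{k+1}-x_j^k]=h\,\Phi_j(kh,x^k)+o(h),\qquad\mathbb E_k\big[(x_j^{k+1}-x_j^k)^2\big]=O(h^2).$$

*Proof.* By Lemma 1, $\Xi_k=Z+W$ with $Z=hB_k+\sqrt h\,G$. Given the past, $G$ is skew-symmetric with independent $N(0,1/n)$ entries above the diagonal, and $\mathbb E_k\|W\|_F^2=O(h/n)$. Property 2 gives $\|B_k\|=O(1)$. Thus $\mathbb E_k\|Z\|^p=O(h^{p/2})$ for fixed $p$, by (Gauss).

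By (Cay), deleting $W$ changes $x_j^{k+1}$ by at most $j\|W\|_F/\sqrt n$. This is $O(h^{3/2})$ in $L^2$, so we may delete it.

Write $E=E_k$. Expanding the product with (Cay) and using cyclicity of the trace,
$$\frac1n\operatorname{tr}(E\operatorname{Cay}Z)^j=x_j^k+\frac jn\operatorname{tr}(E^jZ)+\frac j{2n}\sum_{a=1}^j\operatorname{tr}(E^aZE^{j-a}Z)+O(\|Z\|^3).\tag{4}$$

The linear term has mean $jh\,(f_j(kh,x^k)+o(1))$. The $o(1)$ accounts for truncating the gains at $\lceil\ln n\rceil$.

For a fixed matrix $A$, direct computation gives $\mathbb E[GAG]=\frac1n\big(A^\top-(\operatorname{tr}A)I\big)$. The quadratic term therefore has mean
$$-\frac{jh}2\sum_{a=1}^jx_a^kx_{j-a}^k+O(h^2).$$
This proves the first claim.

For orthogonal $A$ we have $\operatorname{Var}\operatorname{tr}(AG)\le2$. So the linear term in (4) has second moment $O(h^2+h/n^2)=O(h^2)$. The quadratic term and the remainder also have second moment $O(h^2)$. ∎

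**Lemma 6.** For every fixed $j$, $\ \max_{k\le n}\mathbb E|x_j^k-\nu_j(kh)|\to0$.

*Proof.* Define the nondecreasing functions
$$e_j(t)=\limsup_{n\to\infty}\ \max_{kh\le t}\mathbb E|x_j^k-\nu_j(kh)|\in[0,2],\qquad e_0=0.$$

Sum the increments of $x_j^k$. By Lemma 5, their martingale part has variance $O(nh^2)=o(1)$, and the errors in their means add up to $o(1)$. For a Haar matrix, $\mathbb E|x_j^0|\to0$ [24]. Hence, uniformly in $k$ and up to $o(1)$ in $L^1$,
$$x_j^k=\sum_{l<k}h\,\Phi_j(lh,x^l),\qquad\nu_j(kh)=\sum_{l<k}h\,\Phi_j(lh,\nu(lh)).$$
The second relation is a Riemann sum for property 3.

Subtract these relations. Property 2, the bounds $|x_a^l|,|\nu_a|\le1$ and the reverse Fatou lemma give
$$e_j(t)\le j\int_0^t\Big(\sum_{a\ge1}s^{-a}\big(e_{|j-a|}+e_{j+a}\big)+\sum_{a=1}^je_a\Big)(u)\,du.\tag{5}$$

The factor $j$ prevents a direct use of Grönwall's inequality, so we use Ovsyannikov's iteration [26]. Fix $1/s<q_1<q_2<1$. For $q\in[q_1,q_2]$, put
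$$H(q,t)=\sup_jq^je_j(t)\le2.$$
The integrand in (5) is at most $Aq^{-j}H(q,u)$, where $A=\frac2{sq_1-1}+\frac1{1-q_2}$. For $q_1\le q<q'\le q_2$ we have $j(q/q')^j\le1/(q'-q)$. Therefore
$$H(q,t)\le\frac A{q'-q}\int_0^tH(q',u)\,du.$$

Suppose all $e_j$ vanish on $[0,t_0]$, as they do for $t_0=0$. Apply the last inequality $p$ times, with equal steps from $q_1$ to $q_2$:
$$H(q_1,t)\le\frac2{p!}\Big(\frac{Ap(t-t_0)}{q_2-q_1}\Big)^p\le2\Big(\frac{3A(t-t_0)}{q_2-q_1}\Big)^p.$$
Letting $p\to\infty$ shows that all $e_j$ vanish up to time $t_0+(q_2-q_1)/(6A)$. Finitely many repetitions cover $[0,T+1]$. ∎

*Proof of Theorem 2.* We may assume $D<1$.

*Parameters.* Choose $\alpha_R<\alpha<\alpha'<\arcsin D$ and put $\eta=(D-\sin\alpha')/3$. Then
$$R_\alpha:=\tfrac12\log_2\frac1{\sin(\alpha/2)}<R.$$
Choose $\varepsilon,\gamma>0$ such that
$$(1+\varepsilon)(R_\alpha+\varepsilon)+c_0\gamma\ln(2/\eta)<R.\tag{6}$$
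The numbers $r^j\lambda_j$ are the moments of the Poisson smoothing of $\lambda$, which tends weakly to $\lambda$ as $r\to1$. Choose $r$ so that this smoothing gives mass less than $\gamma$ to the closed arc $\{|\varphi|\ge\alpha'\}$. Take $L$ from Lemma 1, and take $T$ and the gains from Lemma 4.

*Error.* By Lemma 6, the spectral measure of $E_n$ converges weakly in probability to this smoothing. Hence $\operatorname{rank}\Pi\le\gamma n$ with probability $1-o(1)$.

The projector $\Pi$ is real and commutes with $E_n$. For $Y=(U-Q_n)\Pi$, the matrix
$$U^\top(Q_n+Y)=E_n(I-\Pi)+\Pi$$
is orthogonal and has all eigenangles in $(-\alpha',\alpha')$. For these angles, $|1-e^{i\varphi}\cos\alpha'|\le\sin\alpha'$. Since $\|Y\|\le2$, Lemma 2 gives, with probability $1-o(1)$,
$$\|U-\hat U\|\le\sin\alpha'+3\eta=D.$$

*Bits.* The vector passed to GC at step $k$ has squared length $\frac{nh}2\|B_k\|_F^2$. Expanding $\operatorname{tr}(B_k^\top B_k)$ gives
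$$\frac1n\|B_k\|_F^2=2\sum_jc_j(kh)f_j(kh,x^k)+o(1).$$
By Lemma 1, the number of bits sent in the loop, divided by $n^2$, is at most
$$\frac{1+\varepsilon}{2\ln2}\sum_{k<n}h\sum_jc_j(kh)f_j(kh,x^k)+o(1).$$
By Lemma 6 and the geometric decay of the gains, the double sum converges in $L^1$ to the integral in property 4. The limit of the bound is thus at most $(1+\varepsilon)(R_\alpha+\varepsilon)$.

The repair costs at most $c_0\gamma n^2\ln(2/\eta)$ bits with probability $1-o(1)$. Inequality (6) now gives the budget.

*Time.* Each of the $n$ steps uses $O(\log n)$ matrix products and one inversion. It also uses $O(n)$ lists, each with $L$ vectors of dimension $O(n^2)$. The total is $O(n^4\log n)$. ∎

*Proof of Corollary 1.* The lower bound follows from claim 2 of Theorem 1.

For the upper bound, let $\|X\|=1$ and write $X=UP$ with $0\preceq P\preceq I$. When Algorithm 1 succeeds,
$$\|X-\hat U/2\|\le\|P-I/2\|+\|U-\hat U\|/2\le(1+D)/2.\tag{7}$$
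Output $\hat U/2$ in this case and $0$ otherwise. The slack in (6) pays for the flag. Finally, let $D\downarrow D(R)$. ∎

### A.3 Proof of Theorem 3

**Lemma 7.** There are an absolute $\delta>0$ and a polynomial-time coder with the following property. For every $U\in\mathbb R^{m\times n}$ with orthonormal columns, with probability $1-o(1)$, it sends at most $0.66\,mn$ bits and achieves $\|\hat U-U\|\le1-\delta$.

*Proof.* Suppose $m\le5n/2$. Complete $U$ to an orthogonal $m\times m$ matrix and apply Theorem 2 with $R=0.26$ and a fixed $D\in(D(R),1)$. Keep the first $n$ columns. The cost is at most $0.26m^2\le0.65mn$ bits.

Suppose $m>5n/2$, and take $a$ with $1.5\sqrt n\le a\le\sqrt m$. Apply GC to all entries of $aU$, with $\varepsilon=0.01$. The output is $Y=aU+G+W$, where $G$ is standard Gaussian and $\mathbb E\|W\|_F^2=O(1)$.

The matrix $U^\top G$ is also standard Gaussian, and $\sqrt{2n}\le0.943a$. By (Gauss) and Markov's inequality, with probability $1-o(1)$,
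$$\operatorname{sym}(U^\top Y)\succeq\frac a{20}I,\qquad\|Y\|\le4\sqrt m.$$
Put $\hat U=tY$ with $t=a/(320m)$. Then
$$\|U-\hat U\|^2\le1-\frac{ta}{10}+16t^2m=1-\frac{a^2}{6400m}.$$
Choose $a^2=0.9m$. The cost is at most $\frac{1.01\cdot0.9}{2\ln2}mn+O(1)$, which is below $0.66mn$ for large $n$. ∎

**Remark.** With $a=1.5\sqrt n$ instead, both cases use at most $2n^2$ bits. By the argument in (7), this budget gives spectral contraction with $\beta=O(m/n)$.

**Lemma 8.** In the notation of Algorithm 2, let $k<n$ and $\sigma=\sigma_{k+1}$. If $\|\hat U-U\|\le1-\delta$, then for all $j$,
$$\|X-X_k-\theta\sigma\hat U\|_{(j)}\le(1-\theta\delta)\|X\|_{(j)}.$$

*Proof.* Put $z_i=\min\{\sigma_i,\sigma\}$ and $Z_j=z_1+\dots+z_j$. Then $z_1=\dots=z_k=\sigma$, and $Z_j\le\min\{\sigma j,\|X\|_{(j)}\}$.

The singular values of $X-X_k-\theta\sigma U$ are $y_i=\theta\sigma$ for $i\le k$ and $y_i=|\sigma_i-\theta\sigma|$ for $i>k$. Take any set $J$ of $j$ indices. Put
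$$J_1=\{i\in J:i>k,\ \sigma_i\ge\theta\sigma\},\qquad\ell=j-|J_1|.$$
We have $y_i=z_i-\theta\sigma$ on $J_1$ and $y_i\le\theta\sigma$ on $J\setminus J_1$. Hence
$$\sum_{i\in J}y_i\le\sum_{i\in J_1}z_i+2\theta\ell\sigma-\theta\sigma j.$$

Now $2\theta\ell=k\ell/n\le\min\{k,\ell\}$. The disjoint union of $J_1$ and $\{1,\dots,\min\{k,\ell\}\}$ has at most $j$ elements. So the first two terms on the right add up to at most $Z_j$, and
$$\|X-X_k-\theta\sigma U\|_{(j)}\le Z_j-\theta\sigma j.$$

Replacing $U$ by $\hat U$ adds at most $\theta\sigma j(1-\delta)$. The result is at most
$$Z_j-\theta\delta\sigma j\le(1-\theta\delta)Z_j\le(1-\theta\delta)\|X\|_{(j)}.\qquad∎$$

*Proof of Theorem 3.* In setting 1, use Theorem 2 at a rate strictly between $1/4$ and $R$. In setting 2, use Lemma 7. In both cases $\delta>0$ is fixed, and a fixed positive number of bits per entry remains unused.

By Lemma 2, the scale message costs $c_0\gamma\ln\frac{24}{\gamma\delta}+o(1)$ bits per entry. It fits for a sufficiently small fixed $\gamma$.

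With probability $1-o(1)$ both coders succeed. Then $\|\hat U\|\le2$, and rounding $\sigma$ changes every Ky Fan norm by at most $\eta$. Recall that $\|X\|_{(j)}\ge1$ and $\theta\ge\gamma/2$. Lemmas 2 and 8 give
$$\|X-C\|_{(j)}\le(1-\theta\delta)\|X\|_{(j)}+\eta\big(\|X\|_{(j)}+1\big)+\eta\le\Big(1-\frac{\gamma\delta}4\Big)\|X\|_{(j)}.$$

For $n\ge n_0$, the checks in Line 5 therefore pass with probability at least $1/2$. Otherwise the output is zero. By (Fan), inequality (1) holds in every unitarily invariant norm with $\beta=8/(\gamma\delta)$, and the error never exceeds the norm of the input. ∎

*Proof of Corollary 2.* Fix $R>1/4$, and put $c=\gamma\delta/4$ as in the preceding proof. Take a $c/(4n)$-net of the spectral unit sphere, of size $\exp(O(n^2\log n))$.

Each net point passes Line 5 with probability at least $1/2$. By a union bound, there are $O(n^2\log n)$ seeds such that every net point passes for one of them. Let $\mathcal C$ be the set of all outputs under these seeds. Then $|\mathcal C|\le2^{Rn^2+O(\log n)}$.

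Let $\|X\|=1$ and let $X'$ be a nearest net point. Then $\|X-X'\|_{(j)}\le\frac c4\|X\|_{(j)}$. The successful output $C\in\mathcal C$ for $X'$ satisfies
$$\|X-C\|_{(j)}\le(1-c/2)\|X\|_{(j)}\qquad\text{for all }j.$$
By (Fan) and homogeneity, $-\mathcal C$ illuminates every unitarily invariant unit ball. Let $R\downarrow1/4$.

Conversely, suppose $-C$ illuminates an orthogonal $U$ on the spectral ball. Then $\|I-tU^\top C\|<1$ for some $t>0$, so the numerical range of $U^\top C$ lies in $S_{\pi/2}$. By Lemma 3, each direction serves a set of Haar measure at most $2^{-n(n-1)/4-1}$. ∎
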